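\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Unimodality of the DBSCAN Cluster Count in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The radius of DBSCAN can be tuned by ternary search when the number of clusters is a unimodal function of it. Nir, Tenenbaum and Shamir observed this shape on high-dimensional data, and proved it for the expected count when the data are uniform on an interval and $MinPts=2$. We prove that for $MinPts=2$ the expected count is exactly unimodal on the unit cube of every dimension $D$, once the sample is large enough, and we locate its mode up to a factor $e^{0.37/D}$. The count of a single dataset is nearly unimodal, also for Gaussian data with $D\ge2$, whereas other radially decreasing densities give arbitrarily many peaks. For every fixed $MinPts$, we show that in high dimension the normalized count of uniform data converges to an explicit curve, and that this curve is strictly unimodal. On the sphere this holds at any relative growth rate of the dimension and the sample size.
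\end{abstract}

\section{Introduction}

DBSCAN~\cite{ester} is a standard tool for finding clusters of irregular shape in noisy data. Its output is governed by a radius $\eps$ and a threshold $MinPts$, and the radius is the harder of the two to choose.

Nir, Tenenbaum and Shamir~\cite{nts} proposed to take the radius that maximizes the number of clusters $k(\eps)$. They found $k(\eps)$ to be nearly unimodal on embeddings with hundreds or thousands of coordinates, which makes ternary search applicable. Their unimodality theorem, \cite[Theorem~1]{nts}, covers uniform data with $D=1$ and $MinPts=2$. It rests on a closed formula for $E_X[k(\eps)]$ obtained by sorting the points. For $D\ge2$ no such formula is known, and the range of radii contains a percolation transition.

Our approach needs no formula. As the radius grows, a new edge may create a cluster or merge two clusters, and we compare the rates of these two events. Below an explicit radius, every cluster shape contributes an increasing term to the ratio of merges to births. Above that radius, merges that involve a cluster of two or three points already outnumber the births. An inequality for intersections of balls makes the two ranges meet in every dimension.

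Our contributions are the following.
\begin{itemize}
\item For $MinPts=2$, every $D$ and all large $N$, the function $E_X[k(\eps)]$ is unimodal on the whole half-line (Theorem~\ref{thm:main}).
\item Near-unimodality extends to a class of non-uniform densities, but not to all radially decreasing ones (Theorem~\ref{thm:dens}).
\item For every fixed $MinPts$, the high-dimensional limit of the count is an explicit, strictly unimodal curve (Theorem~\ref{thm:high}).
\end{itemize}

\section{Related work}

The choice of DBSCAN's parameters is usually guided by heuristics, which are reviewed in~\cite{schubert}. Two lines of theoretical work bear on the shape of $k(\eps)$.

\textbf{Unimodality of the Cluster Count:}
To our knowledge, \cite[Theorem~1]{nts} is the only earlier unimodality theorem for DBSCAN. It places the mode near $(\ln2)/N$, with height about $N/4$.\footnote{The formula printed there has a slip in the term of the rightmost point. It should read $1+(N-3)(1-\eps)_+^N-(N-2)(1-2\eps)_+^N$, which leaves these asymptotics unchanged.} Theorems~2 and~3 of~\cite{nts} take $MinPts=\rho N$ and bound the range where $k$ is not $0$ or $1$, up to a factor $\sqrt D$. For planar Gaussian fields, Beliaev, McAuley and Muirhead~\cite{bmm} study an analogous count by writing its derivative as a difference of two densities of critical points. Our proof starts from the same kind of decomposition.

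\textbf{Components of Random Geometric Graphs:}
The number of components obeys a law of large numbers~\cite{penrose,py}, and its expansion over cluster shapes is used by Avram and Bertsimas~\cite{ab}. Penrose and Yang~\cite{pyk,pyd} give precise asymptotics at large mean degree. That count includes isolated points and is therefore monotone in the radius, unlike $k(\eps)$. Penrose~\cite{high} proved that clusters in high dimension approach a Poisson branching process, and the convergence part of Theorem~\ref{thm:high} follows his idea. Deleting the vertices of a random graph according to their degrees is studied by Janson~\cite{janson}.

In summary, existing methods give limits for the cluster count at each radius. What we add is the shape of these limits and of the finite-sample mean.

\section{Preliminaries}

Distances are Euclidean, $B_\eps(x)$ is a closed ball, $B(x)=B_1(x)$, and $v_D=\vol B(0)$. We write $Q=[0,1]^D$ and $m=MinPts\ge2$. A dataset $X=\{x_1,\dots,x_N\}$ consists of iid points, and we parametrize the radius by
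\[
\lambda=Nv_D\eps^D .
\]

\begin{definition}[Clusters and Scores]
A point $x\in X$ is \emph{core} if $B_\eps(x)$ contains at least $m$ points of $X$, including $x$. Join core points at distance at most $\eps$. We call the resulting components of core points \emph{clusters}, and denote their number by $k(\eps)$. The \emph{score} of a core point is the reciprocal of the size of its cluster. Other points have score $0$.
\end{definition}
Border points do not affect the count, and the scores sum to $k(\eps)$.

\begin{definition}[Unimodality]
A function is \emph{unimodal} if it is non-decreasing up to some point and non-increasing afterwards. It is \emph{strictly unimodal} if both monotonicities are strict. The count is \emph{near-unimodal} if $k(\eps)/N$ converges in probability, uniformly in $\lambda$, to a nonzero unimodal function.
\end{definition}

\begin{definition}[Limit Curve]
Add the origin to a Poisson process in $\mathbb R^D$ with $\lambda$ expected points per unit ball. Then $\kappa_{D,m}(\lambda)$ is the expected score of the origin at radius $1$.
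\end{definition}

We use a special case of the weak law of Penrose and Yukich~\cite[Theorem~2.1]{py}. Let $X$ have density $\varphi$, and consider a bounded, translation-invariant function of a point and the configuration within a fixed distance of it. Its average over $N^{1/D}X$ converges in probability to $\int M(\varphi(x))\varphi(x)\,dx$, where $M(\tau)$ is its mean at a point added to a Poisson process of intensity $\tau$.

\begin{lemma}\label{lem:lln}
The function $\kappa_{D,m}$ is continuous and positive on $(0,\infty)$, and tends to $0$ at both ends. If $X$ has density $\varphi$, then in probability and in mean,
\[
\sup_{\eps>0}\Big|\frac{k(\eps)}N-\kappa^\varphi(\lambda)\Big|\to0,
\qquad \kappa^\varphi(\lambda):=E[\kappa_{D,m}(\lambda\varphi(x_1))].
\]
\end{lemma}
\begin{proof}
Set the score to $0$ on clusters of size above $n$. This changes it by at most $1/n$ and makes it depend only on the points within $n+2$ radii. Continuity follows, and so does pointwise convergence, by~\cite{py}. Positivity holds because the origin may lie in an isolated clique of $m$ points. As $\lambda\to0$, the origin is core with vanishing probability. As $\lambda\to\infty$, with probability tending to $1$ its cluster contains all the points of $B_{1/2}(0)$, whose number diverges.

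Let $n(\eps)$ count the non-core points; \cite{py} applies to it as well. Both $n(\eps)$ and $k(\eps)+n(\eps)$ are non-increasing, since the latter counts the components of a growing graph on $X$. After division by $N$, their limits are continuous and go from $1$ to $0$. Hence their convergence is uniform.\qed
\end{proof}

\begin{definition}[Overlaps]
Let $|A|=\vol(A)/v_D$ and fix a unit vector $e$. Put
\[
V(r)=|B(0)\cap B(re)|,\qquad \ell=V(1),\qquad a=1-\ell,\qquad \xi=\ell/a .
\]
For $x$ in the lune $L=B(0)\setminus B(e)$, which has $|L|=a$, put
\[
\delta(x)=\frac{V(\|x\|)-\ell}a,\qquad \omega(x)=\frac{|(B(x)\cap B(e))\setminus B(0)|}a .
\]
\end{definition}
Thus $\delta\ge0$ and $|B(x)\setminus(B(0)\cup B(e))|=a(1-\delta-\omega)$. The next lemma is proved in Appendix~\ref{app:overlap}.

\begin{lemma}\label{lem:overlap}
In every dimension, $\xi\le1$ and $\omega\le\min\{\xi,0.65\}$. For $x$ uniform in $L$,
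\[
E[\omega]\le\tfrac18,\qquad E[\delta]\ge E[\omega]+\tfrac12\xi^2 .
\]
\end{lemma}

\section{The Unimodality Property}

Theorem~\ref{thm:main} treats $MinPts=2$ and uniform data in any dimension, and Theorem~\ref{thm:dens} passes to other densities. Theorem~\ref{thm:high} then allows any fixed $MinPts$ as the dimension grows. Finally, Proposition~\ref{prop:rho} records the threshold when $MinPts$ is proportional to $N$.

\subsection{Theoretical Analysis for $MinPts=2$}

In this subsection and in the appendix, $D$ is fixed and constants may depend on it.

\begin{theorem}\label{thm:main}
Let $D\ge1$ and $MinPts=2$, and let $X$ be uniform on $[0,1]^D$.
\begin{enumerate}
\item The curve $\kappa_{D,2}$ is strictly unimodal, and its mode $\lambda_D$ satisfies $\ln2\le a\lambda_D<1$. In particular, $k(\eps)$ is near-unimodal.
\item There is $N_0(D)$ such that for all $N\ge N_0(D)$, the function $E_X[k(\eps)]$ is unimodal on $(0,\infty)$. It has a unique maximizer $\eps_N$, and $Nv_D\eps_N^D\to\lambda_D$.
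\end{enumerate}
\end{theorem}

\begin{proof}
Write $\mu=a\lambda$.

\textbf{1. Births and merges.}
For $m=2$, the clusters are the non-singleton components of the graph joining points within distance $\eps$. Almost surely, edges appear one at a time as $\eps$ grows. A new edge increases $k$ by one if both endpoints were isolated (a \emph{birth}). It decreases $k$ by one if they were in different clusters (a \emph{merge}). Otherwise $k$ is unchanged.

Take $p$ uniform in $Q$, a uniform unit vector $e$, and $q=p+\eps e$. Add $N-2$ uniform points of $Q$ and form the graph without the edge $pq$. Let $b_N(\lambda)$ and $g_N(\lambda)$ be the probabilities that $q\in Q$ and that adding $pq$ is a birth or a merge, respectively. Summing over pairs and using polar coordinates gives
\begin{equation}\label{eq:flow}
\frac{E_X[k(\eps)]}N=\frac{N-1}{2N}\int_0^\lambda\big(b_N(y)-g_N(y)\big)\,dy .
\end{equation}

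After rescaling, the points within $4\eps$ of $p$ converge in total variation to the Poisson process with the points $0$ and $e$ added, uniformly for bounded $\lambda$. In that model a birth has probability $b(\lambda)=\mathrm e^{-(1+a)\lambda}$. A merge requires $B(0)\cap B(e)$ to contain no Poisson point and both lunes to contain one. This has probability $b\cdot(\mathrm e^\mu-1)^2$. So, uniformly for bounded $\lambda$,
\begin{equation}\label{eq:small}
b_N=b+o(1),\qquad g_N\le b\cdot(\mathrm e^\mu-1)^2+o(1).
\end{equation}

\textbf{2. Merges dominate for $\mu\ge1$.}
In the Poisson model, consider the event that $0$ has degree one and its component has two or three vertices, none of them $e$. On this event let $Y_0$ be $0$, $\frac12$ or $1$ according as $e$ has degree $0$, $1$ or at least $2$. Off this event let $Y_0=0$. Define $Y_e$ symmetrically. If both are positive then both equal $\frac12$, so $Y_0+Y_e$ is at most the indicator of a merge. It depends only on the points in $B_4(0)$.

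If the degree of $e$ is Poisson with mean $y$, then twice its expected weight is
\[
\chi(y)=2-(2+y)\mathrm e^{-y}.
\]
This function is increasing and concave, with $\chi(0)=0$.

For a component $\{0,x\}$ we need $x\in L$ and no further Poisson point in $B(0)\cup B(x)$, a set of measure $1+a-a\delta$. The degree of $e$ then has mean $\mu(1-\omega)$. For a component $\{0,x,x'\}$, the point $x'$ ranges over a set of measure $a(1-\delta-\omega)$. The three balls cover measure at most $1+2a$. Since $|B(x')\cap B(e)|\le\ell$, the degree of $e$ has mean at least $\mu(1-\omega-\xi)_+$. The Mecke formula gives $E[Y_0+Y_e]\ge b\,\Psi(\mu)$, where
\[
\Psi(\mu)=E\Big[\mu\,\mathrm e^{\mu\delta}\chi\big(\mu(1-\omega)\big)
+\mu^2\mathrm e^{-\mu}(1-\delta-\omega)\,\chi\big(\mu(1-\omega-\xi)_+\big)\Big]
\]
and $x$ is uniform in $L$.

We bound $\Psi(1)$. Concavity gives $\chi(y)\ge y\chi(1)\ge0.896\,y$ on $[0,1]$. On $[0,0.65]$ we have $\ln(1-\omega)\ge-\omega-\omega^2$, because the difference increases and then decreases, and is nonnegative at both ends. Hence
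\begin{align*}
\mathrm e^\delta(1-\omega)&\ge1+\delta-\omega-\xi\omega,\\
(1-\delta-\omega)(1-\omega-\xi)_+&\ge(1-\xi)(1-\delta-\omega)-\omega .
\end{align*}
The resulting bound on $\Psi(1)$ increases with $E[\delta]$, so by Lemma~\ref{lem:overlap} we may replace $E[\delta]$ by $E[\omega]+\xi^2/2$. It then decreases with $E[\omega]$, which we replace by $1/8$. Using also $\xi^3\ge\xi^2-\xi/4$,
\begin{align*}
\frac{\Psi(1)}{0.896}
&\ge1-\frac\xi8+\frac{\xi^2}2+\frac1{\mathrm e}\Big(\frac58-\frac{3\xi}4-\frac{\xi^2}2+\frac{\xi^3}2\Big)\\
&\ge1.229-0.401\,\xi+0.316\,\xi^2+0.183\,\xi^3\\
&\ge1.229-0.447\,\xi+0.499\,\xi^2\ \ge\ 1.128 .
\end{align*}
Thus $\Psi(1)>1.01$. Both terms of $\Psi$ are non-decreasing on $[1,2]$. For $\mu\ge2$, the first term is at least twice its value at $1$, so its mean is at least $2\cdot0.896\,(1-\xi/8+\xi^2/2)>1.7$. By continuity there is $\mu_0\in(\ln2,1)$ with $\Psi\ge1.01$ on $[\mu_0,\infty)$. So, uniformly for bounded $\lambda$,
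\begin{equation}\label{eq:large}
g_N\ge1.01\,b-o(1)\qquad\text{when }\mu\ge\mu_0 .
\end{equation}

\textbf{3. A single crossing below $\mu_0$.}
Let $I=\{\lambda:\frac12\le a\lambda\le\mu_0\}$ and $n_0=\lceil\ln^2N\rceil$. Call a merge \emph{small} if the two clusters contain $n\le n_0$ points besides $p$ and $q$. Let $Q^\circ$ be the set of points of $Q$ farther than $(n_0+2)\bar\eps$ from its boundary, where $\bar\eps$ is the radius at the right end of $I$.

Given $p\in Q^\circ$, a birth has probability $b^\circ=(1-(1+a)\lambda/N)^{N-2}$. Let $\mathcal Z_n\subset(\mathbb R^D)^n$ consist of the configurations $Z$ for which the unit-radius graph on $Z\cup\{0,e\}$, without the edge $0e$, has exactly two components, both non-singleton, with $0$ and $e$ in different ones. Write $1+a+\alpha(Z)$ for the measure of the union of the $n+2$ unit balls. The points of $Z$ can be added to $\{0,e\}$ one by one, each within distance $1$ of an earlier point. Therefore
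\[
0\le\alpha(Z)\le na .
\]
Put $w=\lambda/(N-(1+a)\lambda)$. Given $p\in Q^\circ$, a small merge has probability $b^\circ R_N$, where
\begin{equation}\label{eq:ratio}
R_N=\sum_{n=2}^{n_0}\binom{N-2}n\int_{\mathcal Z_n}w^n\big(1-\alpha(Z)w\big)^{N-2-n}\,dZ
\end{equation}
and $dZ$ is the product of the measures $|\cdot|$. For large $N$, the logarithm of each integrand has derivative in $\ln w$ at least
\[
n\Big(1-\frac{Naw}{1-naw}\Big)=n\big(1-\mu-o(1)\big)\ge\frac{n(1-\mu_0)}2 .
\]
The term $n=2$ is bounded away from zero on $I$. Hence $R_N'\ge c>0$ on $I$.

Define $\Delta_N$ by
\begin{equation}\label{eq:delta}
b_N-g_N=\vol(Q^\circ)\,b^\circ\,(1-R_N)+\Delta_N .
\end{equation}
Lemma~\ref{lem:error} in the appendix shows that both the supremum of $|\Delta_N|$ and its Lipschitz constant on $I$ tend to zero. On $I$, the function $b^\circ$ is bounded below and has bounded derivative. So $(b_N-g_N)/b^\circ$ is strictly decreasing on $I$ for large $N$.

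The same lemma bounds the $n$th term of \eqref{eq:ratio} by $C\mathrm e^{-cn}$. Hence $b_N-g_N\to b\cdot(1-R)$ on $I$, where
\[
R(\lambda)=\sum_{n\ge2}\frac1{n!}\int_{\mathcal Z_n}\lambda^n\mathrm e^{-\lambda\alpha(Z)}\,dZ .
\]
This function is strictly increasing on $I$, again because $\lambda\alpha(Z)<n$.

\textbf{4. Conclusion.}
Let $N\to\infty$ in \eqref{eq:flow}, using Lemma~\ref{lem:lln}. By \eqref{eq:small}, $\kappa_{D,2}$ is strictly increasing for $\mu\le\ln2$. By \eqref{eq:large}, it is strictly decreasing for $\mu\ge\mu_0$. On $I$ it is an indefinite integral of $b\cdot(1-R)/2$, which changes sign at most once, from positive to negative. This proves part~1.

Lemma~\ref{lem:tail} in the appendix gives a constant $\Lambda$ such that $g_N\ge b_N$ for all $\lambda\ge\Lambda$, and we may take $a\Lambda>1$. For large $N$, the difference $b_N-g_N$ is positive for $\mu\le\frac12$ by \eqref{eq:small}. It changes sign once on $I$ by Step~3, is negative from the end of $I$ up to $\Lambda$ by \eqref{eq:large}, and is nonpositive afterwards. By \eqref{eq:flow}, $E_X[k(\eps)]$ is unimodal with a unique maximizer. The maximizers converge by Lemma~\ref{lem:lln} and part~1.\qed
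\end{proof}

For other densities, the limit curve depends only on the distribution of the value $\varphi(x_1)$.

\begin{theorem}\label{thm:dens}
Let $X$ have density $\varphi$ on $\mathbb R^D$.
\begin{enumerate}
\item If $MinPts=2$ and $-\ln\varphi(x_1)$ is constant or has a log-concave density, then $k(\eps)$ is near-unimodal. This covers the uniform distribution on any set of finite positive volume and, for $D\ge2$, all nondegenerate Gaussian and Student distributions.
\item For all $D$, $MinPts$ and $r$, there is a bounded, radially non-increasing $\varphi$ for which $\kappa^\varphi$ has at least $r$ separate peaks.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H(y)=\kappa_{D,2}(\mathrm e^y)$ and $Y=-\ln\varphi(x_1)$, so that $\kappa^\varphi(\mathrm e^y)=E[H(y-Y)]$. The case of constant $Y$ is immediate from Theorem~\ref{thm:main}. By Ibragimov's theorem~\cite{ibragimov}, the convolution of a log-concave density with a unimodal density is unimodal. Apply it to $(H-\theta)_+$, which is unimodal with compact support, and let $\theta\downarrow0$. Uniform limits preserve unimodality, so Lemma~\ref{lem:lln} gives the claim.

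Up to an affine change, $Y$ has density proportional to $y^{D/2-1}\mathrm e^{-y}$ for a Gaussian, and to $\mathrm e^{-\nu y/2}(1-\mathrm e^{-y})^{D/2-1}$ for a Student law with $\nu$ degrees of freedom. Both are log-concave on $y>0$ when $D\ge2$.

For part~2, let $\varphi$ take the values $M^r,\dots,M$ on consecutive concentric shells of probability $1/r$ each. Then $\kappa^\varphi(\lambda)=\frac1r\sum_{i=1}^r\kappa_{D,m}(\lambda M^i)$. This is at least $\kappa_{D,m}(1)/r$ at each $\lambda=M^{-i}$, and it tends to zero at each $\lambda=M^{-i\pm1/2}$ as $M\to\infty$.\qed
\end{proof}

\subsection{Theoretical Analysis for General $MinPts$}

Put $j=m-2$ and $p_d=\mathrm e^{-\lambda}\lambda^d/d!$. Let $s=s(\lambda)$ be the largest solution in $[0,1]$ of
\[
s=\Phi(\lambda,s):=\sum_{d\ge j}p_d\big(1-(1-s)^d\big),
\]
and define
\begin{equation}\label{eq:kinf}
t=1-s,\qquad f=\sum_{d\ge j}p_dt^d,\qquad
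\kappa_{\infty,m}(\lambda)=\sum_{d>j}p_dt^d-\frac{\lambda f^2}2 .
\end{equation}

\begin{theorem}\label{thm:high}
Fix any $MinPts=m\ge2$.
\begin{enumerate}
\item The curve $\kappa_{\infty,m}$ is strictly unimodal.
\item As $D\to\infty$, $\kappa_{D,m}\to\kappa_{\infty,m}$ uniformly on $(0,\infty)$.
\item Let $X$ be uniform on the unit sphere $S^D$, and let $\lambda$ now be $N$ times the probability of an $\eps$-ball. If $N,D\to\infty$ at any relative rate, then $\sup_\eps|k(\eps)/N-\kappa_{\infty,m}(\lambda)|\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1. The derivative.}
The function $\Phi$ is strictly concave in $s$, increasing in $\lambda$, zero at $s=0$ and below $1$ at $s=1$. Its slope at $s=0$ increases strictly from $0$ to $\infty$ with $\lambda$. Hence $s(\lambda)$ is continuous, non-decreasing and below $1$. It is zero up to some $\lambda_c$ and smooth beyond it. At the solution $\Phi_s\le1$, strictly if $s>0$. Since $\Phi_s=\sum_{d\ge j}dp_dt^{d-1}$, we get
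\begin{equation}\label{eq:jf}
jf\le t .
\end{equation}

Put $J=jp_j$, $\nu=\lambda t$ and $\bar p=\sum_{d\ge j}p_d=s+f$. Then $\lambda\bar p'=J$ and $t'=f'-\bar p'$. The first sum in $\kappa_{\infty,m}$ has partial derivatives $p_jt^j-sf$ in $\lambda$ and $\lambda f$ in $t$. So for $\lambda\ne\lambda_c$,
\[
\kappa_{\infty,m}'=fG,\qquad G:=A-J-s-\frac f2,\qquad A:=\frac{p_jt^j}f=\frac1{S(\nu)},
\]
where $S(\nu)=\sum_{i\ge0}c_i\nu^i$ and $c_i=j!/(j+i)!$. We have $S>1+\nu/(j+1)$. Also $c_hc_{i-h}\ge c_i\ge(j+1)c_{i+1}$, so $S^2\ge(j+1)S'$. Thus
\begin{equation}\label{eq:A}
1-A>\frac\nu{j+1+\nu},\qquad 0<-\frac{dA}{d\nu}\le\frac1{j+1}.
\end{equation}

The function $G$ is continuous and is positive near $0$. If $j=0$, then $G=\mathrm e^{-\lambda t}-1+t/2$. This equals $\mathrm e^{-\lambda}-\frac12$ for $\lambda\le1$, and for $\lambda>1$ it is below $\mathrm e^{-t}-1+t/2<0$. So part~1 holds for $j=0$, and we assume $j\ge1$ in the next two steps.

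\textbf{2. If $\lambda\ge j$, then $G<0$.}
Here $p_0\le\dots\le p_j$, so $1-\bar p\le J$ and $G\le f/2-(1-A)$. For $j=1$ we have $f\le1-\mathrm e^{-\nu}\le2\nu/(2+\nu)$, and \eqref{eq:A} gives $G<0$. For $j\ge2$, \eqref{eq:jf} and \eqref{eq:A} give $1-A>jt/(2j+1)>t/4\ge f/2$.

\textbf{3. If $\lambda<j$, $\lambda\ne\lambda_c$ and $G\ge0$, then $G'<0$.}
Let $y=\lambda s'\ge0$, $x=\lambda/(j+1)$ and $\theta=-\lambda\,dA/d\nu\in(0,x]$. Differentiating $G=A-J-(\bar p+s)/2$ gives
\[
\lambda G'=\theta(y-t)-\frac y2-J\Big(j-\lambda+\frac12\Big).
\]
This is negative if $y\le t$ or $x\le\frac12$. In the remaining case $s>0$, $j\ge2$, and
\begin{equation}\label{eq:Gp}
\lambda G'\le y\Big(x-\frac12\Big)-xt-J\Big(j-\lambda+\frac12\Big).
\end{equation}
Implicit differentiation gives $y=\big(J(1-t^j)+\lambda sf\big)/(1-\Phi_s)$. By the fixed-point equation,
\[
s(1-\Phi_s)=\sum_{d\ge j}p_d\big(1-t^d-dst^{d-1}\big)
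\ge\sum_{d\ge j}p_d\binom d2s^2t^{d-2}\ge\frac{(j-1)s^2}{2t}\,\Phi_s .
\]
Hence $1/(1-\Phi_s)\le1+2t/((j-1)s)$. Since $1-t^j\le\min\{1,js\}$,
\[
y\le J\Big(1+\frac{2jt}{j-1}\Big)+\lambda f\Big(s+\frac{2t}{j-1}\Big).
\]
Multiply by $x-\frac12\le\frac{j-1}{2(j+1)}$, and use \eqref{eq:jf} and $\frac{jt}{j+1}\le xt+j-\lambda$. This gives
\[
y\Big(x-\frac12\Big)\le J\Big(j-\lambda+\frac12\Big)+xt\Big(J+\frac s2+f\Big).
\]
Substitute this in \eqref{eq:Gp}. The assumption $G\ge0$ says $J+s+f/2\le A$, so
\[
\lambda G'\le xt\Big(J+\frac s2+f-1\Big)\le xt\Big(\frac f2-(1-A)\Big).
\]
This is negative, because $f/2\le t/4$ and $1-A>xt/(1+xt)>t/3$.

By Steps~2 and~3, $G$ decreases on every interval where it is positive. So it is never positive after its first zero. A later zero other than $\lambda_c$ would have $G'<0$, and hence positive values just before it. Thus $G<0$ after its first zero, except possibly at $\lambda_c$. This proves part~1.

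\textbf{4. Convergence.}
Fix $\lambda$. In both models the following hold as $D\to\infty$: a ball of half the radius has $o(1)$ times the measure of a ball, and so does the intersection of two balls whose centers are at least half a radius apart.

In $\mathbb R^D$ the two ratios are at most $2^{-D}$ and $(15/16)^{D/2}$. On the sphere, an $\eps$-ball is a cap $\{y:\langle y,z\rangle\ge h\}$ with $h=1-\eps^2/2$. Its probability $\sigma(h)=\lambda/N$ tends to zero, so $h\sqrt D\to\infty$. Up to a factor independent of $h$,
\[
\sigma(h)=(1-h^2)^{D/2}\int_0^1\frac{u^{D/2-1}\,du}{\sqrt{1-(1-h^2)u}} .
\]
Hence $\sigma(h_1)/\sigma(h)\le\big((1-h_1^2)_+/(1-h^2)\big)^{D/2}$ for $h_1\ge h$. For the ball of half the radius this is at most $2^{-D/2}$. The intersection lies in a cap with $h_1=h/\sqrt{1-\eps^2/16}$. Since $\eps^2\ge1-h^2$, its ratio is at most $(1-h^2/16)^{D/2}\to0$.

Now explore the graph from a point, exposing one ball at a time for a bounded number of steps. Suppose that the points found so far are pairwise at least half a radius apart. The next ball meets their balls in $o(1)$ of its measure, so the number of new points in it is asymptotically Poisson$(\lambda)$. With probability $1-o(1)$, each new point is at least half a radius from its parent, and is adjacent to no other point found, including its siblings. By induction, the neighborhood of any fixed depth converges to that of a Poisson$(\lambda)$ Galton--Watson tree. On the sphere, the same argument from two data points gives two independent trees.

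Truncate the score as in Lemma~\ref{lem:lln}. It follows that $\kappa_{D,m}(\lambda)$ converges to the expected score of the root of the tree. By Chebyshev's inequality, so does $k(\eps)/N$ on the sphere, in probability.

The root is core if it has more than $j$ children, and another vertex is core if it has at least $j$. A child therefore starts an infinite line of core descendants with probability $s$, and is core without such a line with probability $f$. In a finite tree, the numbers $1-\deg/2$ sum to $1$. The Poisson Galton--Watson tree obeys the mass-transport principle~\cite{al}, so averaging a quantity over each finite cluster preserves its expectation at the root. The expected score is therefore
\[
\sum_{d>j}p_d\Big(t^d-\frac d2ft^{d-1}\Big)=\kappa_{\infty,m}(\lambda).
\]
This function is continuous and at most $\min\{\lambda,\mathrm e^{-\lambda s}\}$, so it vanishes at both ends. The monotonicity argument of Lemma~\ref{lem:lln} makes both convergences uniform.\qed
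\end{proof}

For $m=2$ and $\lambda\le1$, the curve \eqref{eq:kinf} is $1-\mathrm e^{-\lambda}-\lambda/2$. So $\lambda_D\to\ln2$ as $D\to\infty$, and the peak height tends to $(1-\ln2)/2$ clusters per point, compared with $1/4$ on the line.

We close with the regime $MinPts\approx\rho N$. Here a routine level-set argument, of the kind used in~\cite{rw}, removes the factor $\sqrt D$ between the two radii in \cite[Theorem~3]{nts}. We do not track the sample size.

\begin{proposition}\label{prop:rho}
Fix $D$ and $\rho\in(0,1)$. Let $X$ be uniform on $Q$ and $MinPts=\lceil\rho N\rceil$. Let $z$ be the center of $Q$, and define $\eps_\rho$ by $\vol(B_{\eps_\rho}(z)\cap Q)=\rho$. Then $P[k(\eps)=0]\to1$ for every $\eps<\eps_\rho$, and $P[k(\eps)=1]\to1$ for every $\eps>\eps_\rho$.
\end{proposition}
\begin{proof}
Let $u(x)=\vol(B_\eps(x)\cap Q)$. By the Brunn--Minkowski inequality, $u^{1/D}$ is concave on $Q$, and by symmetry it is largest at $z$. The empirical frequencies of balls converge uniformly to their probabilities~\cite{vc}. So there is no core point if $\eps<\eps_\rho$.

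If $\eps>\eps_\rho$, then $u(z)>\rho$, and every core point $x$ has $u(x)\ge\rho-o(1)$. By concavity, $u\ge\rho+c$ on the segment $\{(1-\theta)x+\theta z:\theta_0\le\theta\le1\}$, where $\theta_0=\min\{1,\eps/(2\sqrt D)\}$ and $c>0$ is constant. For a small constant $r<\eps/4$, all data points within $r$ of this segment are thus core. Also, every $r$-ball centered in $Q$ contains a data point. Steps of length at most $\eps/2$ along the segment connect $x$ to one fixed core point near $z$.\qed
\end{proof}

\section{Method}

Theorem~\ref{thm:main} supplies initial bounds for the ternary search of~\cite{nts}:
\[
LB=\Big(\frac{\ln2}{aNv_D}\Big)^{1/D},\qquad UB=\Big(\frac1{aNv_D}\Big)^{1/D},\qquad \frac{UB}{LB}<\mathrm e^{0.37/D}.
\]
Each iteration evaluates $k$ at the two trisection points and discards the outer third next to the smaller value.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, for every $\eta>0$ there is a number of iterations, independent of $N$, with the following property. With probability tending to $1$, every radius $\eps$ in the final interval has $k(\eps)\ge(1-\eta)\max_{\eps'}k(\eps')$.
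\end{corollary}
\begin{proof}
On the $\lambda$ scale, the possible probes form a finite set independent of $N$. An iteration can discard $\lambda_D$ only if both probes lie on one side of it. There $\kappa_{D,2}$ is strictly monotone, so by Lemma~\ref{lem:lln} the comparison is correct with probability tending to $1$. The final interval thus contains $\lambda_D$, and its length decreases geometrically with the number of iterations. Continuity and Lemma~\ref{lem:lln} finish the proof.\qed
\end{proof}

\section{Conclusion}

For $MinPts=2$ and large uniform samples, the expected number of DBSCAN clusters is unimodal in every dimension. Near-unimodality extends to Gaussian data with $D\ge2$ and, in the high-dimensional limit, to uniform data with every fixed $MinPts$. Some assumption on the density is necessary.

The following remain open: \textbf{1.} exact unimodality for general $MinPts$ in a fixed dimension, \textbf{2.} an explicit value of $N_0(D)$, and \textbf{3.} the shape of the curve when $MinPts$ grows with $D$.

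\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

The number $\ell$ is the probability that a coordinate of a uniform point of $B(0)$ has absolute value at least $\frac12$. This coordinate has density proportional to $(1-y^2)^{(D-1)/2}$, so $\ell$ decreases with $D$. For $D=1$ we have $\xi=1$ and $\omega=0$. For $D\ge2$ we have $\ell\le\frac23-\frac{\sqrt3}{2\pi}<0.392$, so $\xi<0.65$. In all cases $a\omega\le V(\|x-e\|)\le\ell$.

Integrals over subsets of $\mathbb R^D$ below use the measure $|\cdot|$. For $\|z\|=r$, let $c$ be the fraction of unit vectors within distance $1$ of $z$. Regard $V$ and $c$ as functions of $u=r^D$; both are non-increasing. Averaging over $e$ shows that a radial function $F$ has $\int_{B(e)}F=\int_0^\infty Fc\,du$.

Two balls of radius $\rho$ at distance $r$ intersect in measure $\rho^DV(r/\rho)$. The derivative at $\rho=1$ is the normalized area $2Dc$ of the two boundary caps. Hence
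\[
c=\frac12\Big(V-u\frac{dV}{du}\Big).
\]
Integrating by parts gives $\ell=\int_0^1c\,du=\int_0^1V\,du-\ell/2$. Since $\int_0^\infty V\,du=1$,
\[
\int_0^1V\,du=\frac{3\ell}2,\qquad\int_1^\infty V\,du=1-\frac{3\ell}2 .
\]

The function $V$ is convex and non-increasing in $r$, and so also in $u$. Thus the length $h(y)$ of $\{u\ge1:V>y\}$ is convex on $[0,\ell]$, with $h(\ell)=0$. It follows that $h(y)/(\ell-y)$ is non-increasing. The mean of $y$ under the weight $h$ is therefore at most its mean under the weight $\ell-y$, which is $\ell/3$. This says that $\int_1^\infty V^2du\le\frac{2\ell}3\int_1^\infty V\,du$. Another integration by parts gives
\begin{equation}\label{eq:T}
\int_LV(\|x-e\|)\,dx=\int_1^\infty Vc\,du=\frac{\ell^2}4+\frac34\int_1^\infty V^2du\le\frac{a\ell}2 .
\end{equation}

Let $K=B(0)\cap B(e)$ and
\[
T=\int_K\big(V(\|z\|)-\ell\big)\,dz=\int_0^1Vc\,du-\ell^2 .
\]
Chebyshev's integral inequality gives $T\ge\ell^2/2$. Moreover,
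\[
\int_L|B(x)\cap K|\,dx=\int_K|B(z)\cap L|\,dz\ge T .
\]
Subtracting this from \eqref{eq:T} bounds $a^2E[\omega]$, and we obtain
\[
a^2E[\omega]\le\frac{a\ell}2-T,\qquad a^2E[\delta]=\int_L\big(V(\|x\|)-\ell\big)\,dx=\frac\ell2-T .
\]
Therefore $E[\omega]\le\xi(1-\xi)/2\le1/8$ and $E[\delta]-E[\omega]\ge\xi^2/2$.\qed

\subsection{The Boundary and Large Clusters}

We use the notation of Step~3 in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:error}
On $I$, the supremum norm and the Lipschitz constant of the function $\Delta_N$ in \eqref{eq:delta} tend to zero. For large $N$, the $n$th term of \eqref{eq:ratio} is at most $C\mathrm e^{-cn}$, with constants $C,c>0$.
\end{lemma}
\begin{proof}
We begin with a branching bound of the kind used by Hall~\cite{hall}. Fix $\mu_1\in(\mu_0,1)$ and a radius with $a\lambda\le\mu_1$. Add at most four fixed roots to at most $N$ uniform points. We claim that for $n\le n_0$,
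\begin{equation}\label{eq:branch}
P[\text{the roots are connected to at least $n$ random points}]\le C\mathrm e^{-cn}.
\end{equation}
Expose the balls of the roots, and then those of the discovered points, one at a time. Each discovered point lies in an exposed ball, so its own ball adds volume at most $\mu_1/N$. On the event in question, at least $n$ points are found within $n+4$ exposures. These cover volume $o(1)$. The number found is thus dominated by a sum of independent binomials with total mean at most $(1+o(1))(4\lambda+\mu_1n)$. Chernoff's bound proves \eqref{eq:branch}. Since $b^\circ$ is bounded below on $I$, the bound on the terms follows.

The function $\Delta_N$ is a signed sum of the probabilities of three events: a birth with $p\notin Q^\circ$, a small merge with $p\notin Q^\circ$, and a merge that is not small. On $I$ we have $\eps=\Theta(N^{-1/D})$. So $|\Delta_N|=O(n_0\eps)+O(\mathrm e^{-cn_0})=o(1)$.

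For the Lipschitz bound, increase the radius from $\eps$ to $\eps+h$, keeping $p$, $e$ and the random points fixed. It suffices to treat arbitrarily small $h$. The parameter $\lambda$ changes by $\Theta(h/\eps)$, so we must show that each event changes with probability $o(1)\cdot h/\eps$.

The point $q$ moves by $h$, and enters or leaves $Q$ with probability $O(h)$. Otherwise an event can change only through a \emph{critical} pair, meaning a pair other than $pq$ whose original distance lies in $(\eps,\eps+2h]$.

The first two events depend only on the points within $O(n_0\eps)$ of $p$. Given $p$ and $e$, the expected number of critical pairs there is $O(n_0^Dh/\eps)$. Multiplying by $P[p\notin Q^\circ]=O(n_0\eps)$ gives the required bound.

If the third event changes through a critical pair, then at radius $\eps+2h$ the original $p$ and $q$ are connected to more than $n_0$ random points. Take a union bound over the critical pair, condition on its positions, and treat its members as additional roots in \eqref{eq:branch}. The probability is $O(N^2\mathrm e^{-cn_0}h/\eps)=o(1)\cdot h/\eps$.\qed
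\end{proof}

\subsection{Large Radii}

At high density a small cluster is most easily formed by nearly coincident points, since little more than one ball must then be empty; see~\cite{pyk}. A birth needs two empty balls. We make this comparison uniform up to the diameter of the cube. For the square and small radii, a volume bound like the one in Step~1 appears in~\cite[Lemma~3.6]{pyd}.

\begin{lemma}\label{lem:tail}
There is $\Lambda=\Lambda(D)$ such that $g_N(\lambda)\ge b_N(\lambda)$ whenever $\lambda\ge\Lambda$.
\end{lemma}
\begin{proof}
Both sides vanish for $\eps>\sqrt D$. So assume $\eps\le\sqrt D$, in which case large $\lambda$ forces large $N$. Put $\gamma=1/300$ and $u(z)=\vol(B_\eps(z)\cap Q)$. Let $U$ be the set of $z\in Q$ for which $Q$ contains a point at distance $(1+\gamma)\eps$ from $z$.

\textbf{1. Births.}
Let $p,q\in Q$ be at distance $\eps$, and suppose that their $\eps$-balls do not cover $Q$. We claim that, after possibly exchanging $p$ and $q$,
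\begin{equation}\label{eq:extra}
q\in U\qquad\text{and}\qquad\vol\big((Q\cap B_\eps(p))\setminus B_\eps(q)\big)\ge c_1\eps^D .
\end{equation}

Suppose first that every point of $Q$ is within $(1+\gamma)\eps$ of both. Let $z$ be the vertex with $z_i=1$ exactly when $p_i\ge q_i$, and let $z'$ be the opposite vertex. Then $\|z-q\|^2\ge\eps^2+\|z-p\|^2$, so $\|z-p\|\le\eps/10$. Likewise $\|z'-q\|\le\eps/10$. Every point of $Q$ is within $\|z-z'\|/\sqrt2\le1.2\eps/\sqrt2<0.9\eps$ of $z$ or $z'$. So the two balls cover $Q$, a contradiction.

Hence, up to the exchange, some $y\in Q$ has $\|y-q\|>(1+\gamma)\eps$ and $\|y-p\|\le\|y-q\|$. Move $y$ toward $(p+q)/2$ until $\|y-q\|=(1+\gamma)\eps$. This preserves the second inequality and shows that $q\in U$. Choose $\sigma\in(0,1)$ with $(1-\sigma)^2(1+\gamma)^2=1-\sigma/2$, and put $y'=(1-\sigma)y+\sigma p\in Q$. Then $\|y'-p\|^2\le(1-\sigma/2)\eps^2$, whereas
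\[
\|y'-q\|^2=(1-\sigma)\|y-q\|^2+\sigma\eps^2-\sigma(1-\sigma)\|y-p\|^2\ge(1+\sigma/2)\eps^2 .
\]
So the ball of radius $\sigma\eps/8$ about $y'$ lies in $B_\eps(p)\setminus B_\eps(q)$. It meets $Q$ in volume at least $(\sigma\eps/(8\sqrt D))^D$, which proves \eqref{eq:extra}.

Put $W(z)=(1-u(z)-c_1\eps^D/2)_+$. By \eqref{eq:extra},
\begin{equation}\label{eq:bup}
b_N\le2\int_U\big(1-u(z)-c_1\eps^D\big)_+^{N-2}dz
\le2\,\mathrm e^{-(N-2)c_1\eps^D/2}\int_UW(z)^{N-2}dz .
\end{equation}

\textbf{2. Merges.}
Fix $\tau\in(0,\gamma/4]$ with $v_D((1+3\tau)^D-1)\le c_1/2$. Put $\theta=\tau\eps/\sqrt D$ and $r=\theta/10$. For $z\in U$, take a segment in $Q$ of length $(1+\gamma)\eps$ that starts at $z$, with direction $e_0$. Contract it toward the center of $Q$ by the factor $1-\theta$. The new segment has length at least $(1+2\tau)\eps$, stays at least $\theta/2$ from the boundary, and starts within $\tau\eps/2$ of $z$. Mark the points $x_0,p_0,q_0,y_0$ on it at distances $0$, $\tau\eps$, $(1+\tau)\eps$ and $(1+2\tau)\eps$ from its start.

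Suppose that $p\in B_r(p_0)$ and $\|e-e_0\|\le r/\eps$, so that $q\in B_{2r}(q_0)$. For $x\in B_r(x_0)$ and $y\in B_r(y_0)$, all four points lie in $Q$, and their only edges besides $pq$ are $xp$ and $qy$. Also $B_\eps(x)\cup B_\eps(p)\subset B_{(1+3\tau)\eps}(z)$, so this union leaves volume at least $W(z)$ of $Q$ uncovered.

A merge occurs if one random point $x$ falls in $B_r(x_0)$, all the others avoid this union, and at least one of them falls in $B_r(y_0)$. For large $\lambda$, this has probability at least
\[
(N-2)v_Dr^D\,W(z)^{N-3}\big(1-(1-v_Dr^D)^{N-3}\big)\ge W(z)^{N-2}.
\]
The admissible pairs $(p,e)$ have probability at least $c_2\eps^D$, and all of them have $p\in B_\eps(z)$. Integrating over $z\in U$ gives
\[
v_D\eps^Dg_N\ge c_2\eps^D\int_UW(z)^{N-2}dz .
\]
Together with \eqref{eq:bup}, this proves the lemma.\qed
\end{proof}

\end{document}
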